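# Uniformly Tightest Confidence Intervals for Rating Systems, up to Sampling Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions based on star ratings rely on confidence intervals for means, quantiles and other functionals of a histogram, and each functional has its own constructions. We show that one confidence set competes with all of them at once. Given $n$ i.i.d. ratings on an ordered scale, the set consists of the distributions within Kullback–Leibler divergence $\log(2/\delta)/n$ of a polytope around the histogram. The polytope has radius $c/\sqrt n$ in a variance-weighted Kolmogorov distance, where $c$ is an absolute constant. The set has coverage at least $1-\delta$ for every sample size and every number of stars. For $\delta\le 1/2$ and at every histogram, it lies in the union of the sets that any other valid method reports at histograms within distance $4c/\sqrt n$. Among guarantees that are uniform in the number of stars, this distance is optimal up to a constant factor. Coverage and containment extend to many items and to adaptive sampling, at the cost of a logarithmic factor in the polytope only. For monotone functionals we also show that the plain Sanov-ball needs no alphabet term, and we find its sharp leading radius. The constant $c$ is not optimized.

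## 1 Introduction

A rating system summarizes each item by a histogram. Rankings, A/B tests and bandit algorithms then need confidence intervals for functionals of the distribution behind that histogram. Nowak and Tánczos [1] proposed a general recipe: build a confidence set in the probability simplex, and report the range of the functional over it. For means they intersect a Sanov-ball or a polytope with a region derived from Csiszár's inequality. They treat quantiles separately and leave other functionals open.

The question behind this recipe is which confidence set gives the tightest intervals. For two-valued ratings, the one-sided Clopper–Pearson bound is the best monotone bound at every sample. With more stars, a method can be tuned to one functional, or to one part of the simplex, and gain there at the expense of everything else. One might expect a set that serves all functionals to pay a price that grows with the number of stars or with the confidence level.

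We show that the price grows with neither. Start with a polytope that covers the truth with probability one half, and add every distribution within Csiszár's radius $\log(2/\delta)/n$ of it. The resulting set has coverage $1-\delta$. Moreover, any valid method must accept each member of this set at some histogram that differs from the observed one by a constant multiple of the sampling noise.

### 1.1 Motivating Examples

A caption contest ranks thousands of items, so each interval needs a very small $\delta$. One caption in [1] has rating counts $(365,308,294,67,27)$. Suppose these proportions are the truth, and that we want a single set covering the mean and all quantiles. Put $L=\log(2/\delta)$.

For large $n$ and $L$, a Bernoulli-KL band for the distribution function gives the mean a half-width of about $1.40\sqrt{2L/n}$ stars. The central limit theorem suggests $1.04\sqrt{2L/n}$. So the band needs about 80% more ratings, however small $\delta$ is. Our set attains the constant $1.04$ in this limit, together with the corresponding constant for every other scoring of the stars.

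Next consider a slider with 101 positions. A Sanov-ball that contains the truth must have a radius proportional to the number of positions. Our two radii do not involve this number. They still adapt to the histogram: if all ratings agree, the interval for the rescaled mean has width $O((L+\log\log n)/n)$.

### 1.2 Related Work

Sharper forms of Sanov's bound [2, 3] reduce the radius of the ball to order $(k+L)/n$ for $k$ stars. The chi-squared limit shows that a ball containing the truth cannot avoid the $k$. Malloy, Tripathy and Nowak [4] construct sets of minimal average volume, a criterion that does not refer to any functional.

For a single mean the problem is now well understood. Vlassis and Thomas [5] proved the validity of Gaffke's interval. Ming et al. proved its asymptotic efficiency [6] and a prefactor-free bound for the KL projection onto a mean constraint [7]. These results concern one linear functional fixed in advance. For that task, at conventional confidence levels, Gaffke's interval remains the practical choice.

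The closest work is on large-deviation optimality. Hoeffding [8] showed that the KL test has optimal error exponents on a fixed alphabet. Van Parys, Mohajerin Esfahani and Kuhn [9] proved a counterpart for bounds on expectations. Zeitouni and Gutman [10] handled general alphabets by first enlarging the empirical distribution to a ball in a weak metric, and such sets also appear in [11, 12]. The two-layer form of our set comes from this literature. Its optimality statements concern exponential rates as $n\to\infty$. We obtain statements for every $n$, every histogram and every $\delta\le1/2$, with a shrinking enlargement whose order we show to be necessary.

The proofs use several known ideas.

- Iterated-logarithm weights for confidence bands appear in Dümbgen and Wellner [13].
- Lemma 3 is the infimum-convolution inequality of Bobkov and Ledoux [14], specialized to a Dirichlet law. Its Gaussian relatives include the Tsirelson–Vitale bound [15].
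- The change of measure in Theorem 2 follows the Gaussian argument for shifted balls [16].
- Theorem 4 uses the variational method of Dupuis and Ellis [17] and a mixture of supermartingales [18].
- Theorem 5 uses the description of convex minorants by random permutations [19, 20]. Groeneboom and Pyke [21] used this structure to prove $\log n$ growth for a related quadratic statistic.

Section 2 fixes notation. Section 3 states the results and proves the two main theorems. Section 4 discusses computation and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Problem setup

Ratings take values in $\{1,\dots,k\}$, where $k\ge2$ is arbitrary. Let $\Delta_k$ be the closed probability simplex. For $P\in\Delta_k$ write $p_j$ for its masses and $P[j]=p_1+\dots+p_j$. A *histogram* is an empirical distribution of $n$ ratings, and $\hat P_n$ is the histogram of an i.i.d. sample from $P$.

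We use the divergences
$$\mathrm{KL}(R,Q)=\sum_j r_j\log\frac{r_j}{q_j},\qquad h^2(R,Q)=\sum_j(\sqrt{r_j}-\sqrt{q_j})^2 .$$
Both are jointly convex and obey the data-processing inequality, and $h^2\le \mathrm{KL}$. Numerical arguments stand for Bernoulli distributions.

A confidence set $\mathcal C$ assigns a subset of $\Delta_k$ to each histogram. It has *level* $\delta$ if $\Pr_P(P\in\mathcal C(\hat P_n))\ge1-\delta$ for all $P$. Levels of intervals and of upper bounds are defined likewise.

Write $Q\succeq P$ if $Q[j]\le P[j]$ for all $j$. A functional, or a function of the histogram, is *monotone* if it is nondecreasing in this order. Examples are means under increasing scores, quantiles and trimmed means.

To measure sampling noise, define
$$V(u)=u(1-u)\log\log\frac4{u(1-u)},\qquad g(u)=\int_0^u\frac{dv}{\sqrt{V(v)}},$$
with $V(0)=V(1)=0$, and
$$d(P,Q)=\max_j\big|g(P[j])-g(Q[j])\big| .$$
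Then $d$ is a metric whose balls are polytopes. A distance of $1/\sqrt n$ corresponds to about one standard error at each threshold, apart from the iterated logarithm.

The function $y\log\log(4/y)$ is increasing and concave on $(0,1/4]$. Hence $V$ is concave, and $u(1-u)\le V(u)\le 0.26$. We need two consequences:
$$|g(v)-g(u)|\le \frac{2|v-u|}{\sqrt{V(u)}}\qquad(0<u<1),\tag{1}$$
$$d(P,Q)\le\frac{\pi}{\sqrt2}\max_j h(P[j],Q[j])\le\frac{\pi}{\sqrt2}\,h(P,Q).\tag{2}$$
For (1), use $V(u+t(v-u))\ge(1-t)V(u)$ in the integral. For (2), put $\alpha=|\arcsin\sqrt u-\arcsin\sqrt v|\le\pi/2$. Then $|g(u)-g(v)|\le2\alpha$, while $h(u,v)=2\sin(\alpha/2)$.

### 2.1 Contributions

For any $E\subset\Delta_k$, Sanov's inequality gives
$$\Pr(\hat P_n\in E)\le\binom{n+k-1}{k-1}\exp\Big(-n\inf_{R\in E}\mathrm{KL}(R,P)\Big).$$
Csiszár [22] removed the prefactor for convex $E$. The event that a KL ball misses the truth is not convex, so his inequality does not apply to it.

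Theorem 1 shows that allowing the histogram to move by $c/\sqrt n$ in the metric $d$ replaces the prefactor by $2$. Theorem 2 shows that the resulting set is the tightest possible at every histogram, up to a move of the same order. Theorem 3 shows that this order cannot be reduced. Theorem 4 treats bandit sampling, and Theorem 5 treats the ball with no polytope.

## 3 Results

### 3.1 The Csiszár neighborhood of a polytope

Let $N=n+1$ and $u_i=i/N$. For $a\in\Delta_N$ put
$$G(a)=\sqrt n\,\max_{1\le i\le n}\frac{|a[i]-u_i|}{\sqrt{V(u_i)}} .$$
Let $D$ be uniformly distributed on $\Delta_N$. Its partial sums $U_i=D[i]$, $1\le i\le n$, are the order statistics of $n$ uniform variables. Set $U_0=0$ and $U_N=1$.

**Lemma 1.** *The constant $\omega=\sup_n\mathbb E\,G(D)$ is finite.*

The proof is in Appendix A. From now on,
$$c=4\omega+3,\qquad \varepsilon_n=c/\sqrt n,\qquad L=\log(2/\delta).$$
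Our confidence set at a histogram $H$ is
$$\mathcal C_\delta(H)=\Big\{Q:\ n\,\mathrm{KL}(R,Q)\le L\ \text{ for some } R \text{ with } d(R,H)\le\varepsilon_n\Big\}.$$

**Theorem 1.** *For all $k$, $n$ and $P\in\Delta_k$,*
$$\mathbb E\exp\Big(n\min_{R:\ d(R,\hat P_n)\le\varepsilon_n}\mathrm{KL}(R,P)\Big)\le2 .$$
*Consequently $\mathcal C_\delta$ has level $\delta$ for every $\delta\in(0,1)$.*

The proof has three steps. The first uses the order of the stars to remove both $P$ and $k$ from the problem.

**Lemma 2.** *There is a coupling of $D$ and $\hat P_n$ such that, almost surely, for every $a\in\Delta_N$ some $R\in\Delta_k$ satisfies*
$$\mathrm{KL}(R,P)\le \mathrm{KL}(a,D),\qquad d(R,\hat P_n)\le\frac{2(G(a)+1)}{\sqrt n}.$$
*In particular,*
$$\Pr\nolimits_P\big(d(\hat P_n,P)\le\varepsilon_n\big)>1/2\quad\text{for all }P.\tag{3}$$

*Proof.* Let the ordered ratings be $X_{(i)}=\min\{j:P[j]\ge U_i\}$. If $\hat P_n[j]=i/n$, then $U_i\le P[j]\le U_{i+1}$.

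Let $\Psi$ be the piecewise linear distribution function on $[0,1]$ with $\Psi(U_i)=a[i]$, and define $R[j]=\Psi(P[j])$. The divergence of $\Psi$ from the uniform law is $\mathrm{KL}(a,D)$. Data processing gives the first inequality.

If $\hat P_n[j]=i/n$, then $a[i]\le R[j]\le a[i+1]$. For $1\le l\le n$, inequality (1) gives
$$|g(a[l])-g(u_l)|\le 2G(a)/\sqrt n .$$
Both $l/n$ and $(l-1)/n$ are within $1/N$ of $u_l$, and $V(u_l)\ge n/N^2$. By (1), their images under $g$ are within $2/\sqrt n$ of $g(u_l)$.

Use $l=i$ to bound $g(R[j])-g(i/n)$ from below, and $l=i+1$ to bound it from above. The lower bound is trivial when $i=0$, and the upper bound when $i=n$. This proves the second inequality.

Taking $a=D$ gives $R=P$. Markov's inequality gives $\Pr(G(D)>2\omega)<1/2$, which proves (3). ∎

The second step is an inequality for $D$ with no dimensional constant.

**Lemma 3.** *For every continuous function $\varphi$ on $\Delta_N$,*
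$$\mathbb E\exp\Big(\min_{a\in\Delta_N}\{\varphi(a)+N\,\mathrm{KL}(a,D)\}\Big)\le e^{\mathbb E\varphi(D)} .$$

*Proof.* Parametrize the open simplex by $y_i=\log(a_i/a_N)$, $i\le n$. In these coordinates $D$ has a density $f$ proportional to $\prod_{i\le N}a_i$. For $0<\alpha<1$ put
$$K_\alpha(a,b)=-\frac1\alpha\log\sum_i a_i^{1-\alpha}b_i^{\alpha},\qquad \varphi_\alpha(b)=\min_a\{\varphi(a)+NK_\alpha(a,b)\}.$$
If $y,y'$ represent $a,b$, then $(1-\alpha)y+\alpha y'$ represents the normalization of $(a_i^{1-\alpha}b_i^\alpha)_i$. Therefore
$$\begin{aligned}
f((1-\alpha)y+\alpha y')&=f(y)^{1-\alpha}f(y')^{\alpha}e^{\alpha NK_\alpha(a,b)}\\
&\ge\big(f(y)e^{-\frac{\alpha}{1-\alpha}\varphi(a)}\big)^{1-\alpha}\big(f(y')e^{\varphi_\alpha(b)}\big)^{\alpha}.
\end{aligned}$$
The Prékopa–Leindler inequality turns this pointwise bound into the same bound for the three integrals. Together with Jensen's inequality, it gives
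$$\mathbb Ee^{\varphi_\alpha(D)}\le\Big(\mathbb Ee^{-\frac{\alpha}{1-\alpha}\varphi(D)}\Big)^{-\frac{1-\alpha}{\alpha}}\le e^{\mathbb E\varphi(D)} .$$
As $\alpha\downarrow0$, the Rényi divergence $K_\alpha(a,b)$ increases to $\mathrm{KL}(a,b)$. For positive $b$ the convergence is uniform in $a$, by Dini's theorem. Monotone convergence finishes the proof. ∎

The third step converts a penalty into a constraint without losing anything in the exponent.

**Lemma 4.** *Let $K$ and $G$ be random nonnegative continuous convex functions on a compact convex subset of Euclidean space, with $\min G=0$. Let $\gamma>0$. If*
$$\mathbb E\,e^{\min(K+tG)}\le e^{\gamma t}\quad\text{for all }t\ge0,$$
*then $T=\min\{K:G\le2\gamma\}$ satisfies $\mathbb Ee^T\le2$.*

*Proof.* Put $\psi(t)=\min(K+tG)$, which is nondecreasing in $t$. Slater's condition holds, so $T=\psi(t_*)-2\gamma t_*$ for some $t_*\ge0$. Hence
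$$e^T=e^{\psi(t_*)}\int_{t_*}^\infty2\gamma e^{-2\gamma t}\,dt\le\int_0^\infty2\gamma\, e^{\psi(t)-2\gamma t}\,dt .$$
The expectation of the right side is at most $\int_0^\infty2\gamma e^{-\gamma t}dt=2$. ∎

*Proof of Theorem 1.* Lemma 3 with $\varphi=tG$ verifies the hypothesis of Lemma 4 for $K(a)=N\,\mathrm{KL}(a,D)$ and $\gamma=\omega$. By Lemma 2, the exponent in the theorem is at most $T$. Markov's inequality then gives the coverage. ∎

### 3.2 Uniform tightness

**Theorem 2.** *Let $0<\delta\le1/2$, and let $\mathcal C'$ be any confidence set of level $\delta$. For all $k$, $n$ and every histogram $H$,*
$$\mathcal C_\delta(H)\ \subset\bigcup_{H':\ d(H,H')\le4\varepsilon_n}\mathcal C'(H'),$$
*where the union is over histograms of $n$ ratings.*

*Proof.* Take $Q\in\mathcal C_\delta(H)$, and let $R$ be as in the definition. We show that a sample from $Q$ lands within $4\varepsilon_n$ of $H$ with probability greater than $\delta$.

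First move $R$ toward $Q$. Put $\alpha=(\log4)/L\le1$ and $R'=(1-\alpha)R+\alpha Q$. By convexity,
$$n\,\mathrm{KL}(R',Q)\le L-\log 4=\log\frac1{2\delta},\qquad h^2(R,R')\le\alpha\,\mathrm{KL}(R,Q)\le\frac{\log4}{n}.$$
By (2), $d(R,R')\le3/\sqrt n\le\varepsilon_n$.

The remaining distributions are all supported on the support of $Q$. Deleting the other letters does not change their distances from each other, so we may assume that $Q$ is positive.

Let $S$ minimize $\mathrm{KL}(S,Q)$ subject to $d(S,R')\le\varepsilon_n$. The constraint set is convex and contains positive distributions, and $t\log t$ has slope $-\infty$ at zero. So $S$ is positive. Put $\ell_j=\log(s_j/q_j)$.

For $j<k$, the derivative of $\mathrm{KL}(S,Q)$ with respect to $S[j]$ is $\ell_j-\ell_{j+1}$. Each $S[j]$ is constrained to its own interval. Optimality therefore gives
$$\begin{aligned}
\ell_j>\ell_{j+1}&\ \Longrightarrow\ g(S[j])=g(R'[j])-\varepsilon_n,\\
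\ell_j<\ell_{j+1}&\ \Longrightarrow\ g(S[j])=g(R'[j])+\varepsilon_n.
\end{aligned}$$
Let $H'$ be a histogram with $d(H',S)\le\varepsilon_n$. In the first case $H'[j]\le R'[j]$, and in the second $H'[j]\ge R'[j]$. Summation by parts yields
$$\mathbb E_{H'}\ell-\mathbb E_{R'}\ell=\sum_{j<k}(\ell_j-\ell_{j+1})(H'[j]-R'[j])\le0 .$$
Also $\mathbb E_{R'}\ell=\mathrm{KL}(R',Q)-\mathrm{KL}(R',S)\le \mathrm{KL}(R',Q)$. Thus
$$\Pr\nolimits_Q(\hat P_n=H')=e^{-n\mathbb E_{H'}\ell}\,\Pr\nolimits_S(\hat P_n=H')\ge2\delta\,\Pr\nolimits_S(\hat P_n=H').$$
Summing over these $H'$ and using (3), we get $\Pr_Q(d(\hat P_n,S)\le\varepsilon_n)>\delta$.

Since $\mathcal C'$ has level $\delta$, it contains $Q$ at one of these histograms. The chain $H,R,R',S,H'$ has four steps, each of length at most $\varepsilon_n$. ∎

The theorem is informative for competitors that behave regularly at nearby histograms, and monotonicity is enough. Among histograms within $4\varepsilon_n$ of $H$ there is a highest one $H^+$ and a lowest one $H^-$. They are obtained by taking the pointwise minimum and maximum of the distribution functions.

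**Corollary 1.** *Let $\mathcal F$ be any functional. Let $[L',U']$ be any interval for $\mathcal F$ of level $\delta\le1/2$ whose endpoints are monotone in the histogram. Then for every $H$,*
$$\{\mathcal F(Q):Q\in\mathcal C_\delta(H)\}\subset[L'(H^-),\,U'(H^+)].$$

*Proof.* Apply Theorem 2 to $\mathcal C'=\{Q:L'\le\mathcal F(Q)\le U'\}$. ∎

The competitor may be designed for one functional and tuned to one histogram, while $\mathcal C_\delta$ uses neither.

Since $V\le0.26$, the distribution functions of $H^\pm$ differ from that of $H$ by at most $3c/\sqrt n$. So if the lowest $\lceil3c\sqrt n\rceil$ ratings are raised to $k$ stars, every valid monotone upper bound becomes at least as large as ours was on the original sample. This count does not depend on $k$, $\delta$ or $\mathcal F$.

A perturbation of this order is necessary, even for a single functional.

**Theorem 3.** *Fix $0<\delta\le1/2$ and $0\le s<\sqrt2$. There are a $k$ and a monotone functional on $\Delta_k$ with the following property. For all large $n$, no upper bound $U$ of level $\delta$ satisfies*
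$$U(H)\le\max\{U'(H'):d(H,H')\le s/\sqrt n\}$$
*for all histograms $H$ and all monotone upper bounds $U'$ of level $\delta$. If the iterated logarithm is deleted from $V$, the same holds for every finite $s$.*

The proof is in Appendix B.

### 3.3 Linear functionals and quantiles

For scores $w\in[0,1]^k$, let $\hat\sigma_w^2$ be their variance under $\hat P_n$, and put
$$B_w=\sum_{j<k}|w_{j+1}-w_j|\Big(\varepsilon_n\sqrt{V(\hat P_n[j])}+\varepsilon_n^2\log\log(8n)\Big).$$

**Proposition 1.** *For every $Q\in\mathcal C_\delta(\hat P_n)$ and every $w\in[0,1]^k$,*
$$\big|\mathbb E_Qw-\mathbb E_{\hat P_n}w\big|\le\hat\sigma_w\sqrt{\frac{2L}{n}}+\frac{3L}{n}+2B_w .$$

The proof is in Appendix C. With Theorem 1, this gives an empirical Bernstein inequality that holds for all scorings at once. Its leading term is that of a single scoring. The cost of simultaneity, $B_w$, does not depend on $\delta$. For increasing scores it is $O(n^{-1/2})$ uniformly in $k$.

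For quantiles, data processing shows that each $Q\in\mathcal C_\delta$ satisfies $\mathrm{KL}(R[j],Q[j])\le L/n$ at every threshold $j$, for some $R$ in the polytope. This is the Bernoulli-KL radius of a single threshold. No division of $\delta$ among thresholds is needed.

### 3.4 Many items and adaptive sampling

Suppose $M$ items have distributions $P^1,\dots,P^M\in\Delta_k$. In each round an algorithm chooses an item, using earlier ratings and independent randomization, and observes a fresh rating of it. Let $n_m$ and $\hat P^m$ be the current count and histogram of item $m$. Put
$$\lambda(n)=\log\big(4kM\log_2^2(16n)\big),\qquad \bar\varepsilon(n)=14\sqrt{\lambda(n)/n}.$$
Let $\mathcal C^{\rm seq}_\delta$ consist of the tuples $(Q^1,\dots,Q^M)$ for which there are $R^m$ with
$$d(R^m,\hat P^m)\le\bar\varepsilon(n_m)\ \text{ for all }m,\qquad\sum_m n_m\,\mathrm{KL}(R^m,Q^m)\le L .$$
Items without ratings are unconstrained.

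**Theorem 4.** *With probability at least $1-\delta$, the set $\mathcal C_\delta^{\rm seq}$ contains $(P^1,\dots,P^M)$ in every round.*

*Now let $\delta\le1/2$, and fix positive counts $n_1,\dots,n_M$. Let $\mathcal C'$ have level $\delta$ when these counts are chosen in advance. At any histograms $(H^m)$ with these counts, $\mathcal C^{\rm seq}_\delta$ lies in the union of $\mathcal C'$ over tuples of histograms $(H'^m)$ with $d(H^m,H'^m)\le4\bar\varepsilon(n_m)$ for all $m$.*

The proof is in Appendix D. The theorem covers any comparison between items, such as a difference of means or the probability that one item outscores another. The number of items and the continuous monitoring affect only the polytope.

### 3.5 The Sanov-ball

For monotone functionals the polytope can be dropped. The ball need not contain $P$, because any member $Q\succeq P$ makes all of its upper bounds correct.

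**Theorem 5.** *Let*
$$r=\Big(\sqrt{\tfrac12\log n+1.2}+\sqrt{\log(1/\delta)}\Big)^2 .$$
*For all $k$, $n$ and $P$, with probability at least $1-\delta$, every monotone $\mathcal F$ satisfies*
$$\mathcal F(P)\le\sup\{\mathcal F(Q):n\,\mathrm{KL}(\hat P_n,Q)\le r\}.$$
*If $r$ is replaced by $\rho\log n$ with $\rho<1/2$, the infimum of this probability over $k$ and $P$ tends to zero as $n\to\infty$.*

The proof is in Appendix E. Lower bounds follow by reversing the order of the stars.

## 4 Computational Methods

The upper endpoint for a functional $\mathcal F$ is the value of
$$\begin{aligned}
\sup_{R,Q\in\Delta_k}\ &\mathcal F(Q)\quad\text{s.t.}\\
&|g(R[j])-g(\hat P_n[j])|\le\varepsilon_n\quad\text{for all }j<k,\\
&\mathrm{KL}(R,Q)\le L/n .
\end{aligned}$$
Since $g$ is increasing, the first constraints are linear bounds on the $R[j]$. For linear or concave $\mathcal F$ this is a single convex program in $2k$ variables.

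The constants can also be calibrated directly. Fix $s\ge0$, and let $z$ be the $(1-\delta)$-quantile of $\min\{n\,\mathrm{KL}(a,D):G(a)\le s\}$. By Lemma 2, the set with polytope radius $2(s+1)/\sqrt n$ and KL radius $z/n$ has level $\delta$. This quantile does not depend on $P$ or $k$. We have not carried out numerical comparisons.

## 5 Conclusion

For ordered ratings, the recipe of optimizing a functional over a confidence set has a best choice of set, up to a perturbation of the histogram on the scale of its sampling noise. The choice is the same for all functionals, and the order of the perturbation cannot be improved uniformly in the number of stars.

At a fixed confidence level the perturbation has the same order as the width of a typical interval, and our constants are large. The comparison becomes sharp as $\delta$ decreases. Two questions remain open: the best constant in Theorem 2, and whether the dependence on $k$ can be removed from Theorem 4.

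## A Proof of Lemma 1

By symmetry it suffices to treat the maximum over $i\le N/2$. Write $U_i=S_i/S_N$, where $S_i$ are partial sums of independent unit exponentials. The vector $(U_i)$ is independent of $S_N$, and $\mathbb ES_N=N$. Hence
$$\begin{aligned}
\sqrt n\,\mathbb E\max_{i\le N/2}\frac{|U_i-u_i|}{\sqrt{V(u_i)}}
&\le\mathbb E\max_{i\le N/2}\frac{|S_i-u_iS_N|}{\sqrt{NV(u_i)}}\\
&\le1+\mathbb E\max_{i\le N/2}\frac{|S_i-i|}{\sqrt{NV(u_i)}} .
\end{aligned}$$
The last step uses $u_i\le\sqrt{V(u_i)}$ and $\mathbb E|S_N-N|\le\sqrt N$.

Let $b_r=N2^{-r}$, for those $r\ge1$ with $b_r\ge1$. If $b_r/2<i\le b_r$, then $NV(u_i)\ge b_r\log(r+2)/8$.

A unit exponential $E$ satisfies $\log\mathbb Ee^{\theta(E-1)}\le\theta^2$ for $|\theta|\le1/2$. Doob's inequality therefore gives
$$\Pr\Big(\max_{i\le b}|S_i-i|>y\Big)\le2e^{-y^2/(4b)}+2e^{-y/4}.$$
So the last maximum above exceeds $s$ with probability at most
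$$2\sum_r(r+2)^{-s^2/32}+2\sum_re^{-s\sqrt{b_r}/12}.$$
The first sum has a bounded integral over $s\ge8$. The integral of the second is at most $24\sum_rb_r^{-1/2}$, a geometric sum bounded independently of $n$. ∎

## B Proof of Theorem 3

Let $P$ be uniform on $k$ letters, and put
$$\mathcal F(Q)=\min_{j<k}\,(j/k-Q[j]).$$
This functional is monotone and $\mathcal F(P)=0$.

Let $l(v)=\min\{q:n\,\mathrm{KL}(v,q)\le\log(1/\delta)\}$, which is nondecreasing in $v$. By Chernoff's bound, each function $H\mapsto j/k-l(H[j])$ is a monotone upper bound for $\mathcal F$ of level $\delta$.

Suppose that $U$ exists for infinitely many $n$. Under $P$ we have $U(\hat P_n)\ge0$ with probability at least $1-\delta$. On this event, for each $u=j/k$, some $H'$ within $s/\sqrt n$ of $\hat P_n$ satisfies $l(H'[j])\le u$. Expanding $\mathrm{KL}$ and $g$ at $u$ gives
$$\sqrt n(\hat P_n[j]-u)\le\beta(u)+o(1),$$
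where
$$\beta(u)=\sqrt{2u(1-u)\log(1/\delta)}+s\sqrt{V(u)} .$$
By the central limit theorem, a Brownian bridge $B$ then satisfies
$$\Pr\big(B(j/k)\le\beta(j/k)\text{ for all }j<k\big)\ge1-\delta .$$

As $k\to\infty$ through powers of two, the left side decreases to $\Pr(B\le\beta\text{ on }(0,1))$. This probability is zero for $s<\sqrt2$, because almost surely
$$\limsup_{u\downarrow0}\frac{B(u)}{\sqrt{u\log\log(1/u)}}=\sqrt2 .$$
It is zero for every $s$ if $V(u)=u(1-u)$. A large enough $k$ gives a contradiction. ∎

## C Proof of Proposition 1

Let $R$ be as in the definition of $\mathcal C_\delta$. We bound the move from $\hat P_n$ to $R$, and then the move from $R$ to $Q$.

Put $u=\hat P_n[j]$ and $t=|R[j]-u|$. Since $V$ is concave, symmetric and zero at the endpoints, $V(v)\le V(u)+V(|v-u|)$. If $t\ge1/n$, it follows that
$$t^2\le\varepsilon_n^2\big(V(u)+t\log\log(8n)\big).$$
Hence $t\le\varepsilon_n\sqrt{V(u)}+\varepsilon_n^2\log\log(8n)$. This bound is trivial when $t<1/n$.

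Summation by parts, applied to $w$ and to $(w-\mathbb E_{\hat P_n}w)^2$, now gives
$$|\mathbb E_Rw-\mathbb E_{\hat P_n}w|\le B_w,\qquad \mathrm{Var}_R\,w\le\hat\sigma_w^2+2B_w .$$

Let $K=\mathrm{KL}(R,Q)\le L/n$ and $b=\mathbb E_Qw-\mathbb E_Rw$. Replacing $w$ by $1-w$ if necessary, assume $b\ge0$. For $0<\theta<1$, the function $1+\theta(\mathbb E_Qw-w)$ is positive with $Q$-mean one. Therefore
$$K\ge\mathbb E_R\log\big(1+\theta(\mathbb E_Qw-w)\big)\ge\theta b-\frac{\theta^2(\mathrm{Var}_R\,w+b^2)}{2(1-\theta)} .$$
Optimizing over $\theta$ gives $b\le K+\sqrt{2K(\mathrm{Var}_R\,w+b^2)}$. Pinsker's inequality gives $b\le\sqrt{K/2}$. Thus
$$b\le2K+\sqrt{2K\,\mathrm{Var}_R\,w}\le\hat\sigma_w\sqrt{2K}+3K+B_w .$$
Adding the first move proves the claim. ∎

## D Proof of Theorem 4

Condition on the algorithm's randomization, and let $\tau$ be a bounded stopping time. Counts and histograms below are evaluated at $\tau$, and unrated items are omitted.

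Let $A$ range over the events $\{1,\dots,j\}$ and their complements, for $j<k$. For tuples with $R^m$ supported on the support of $P^m$, define
$$K(R)=\sum_mn_m\mathrm{KL}(R^m,P^m),\qquad \bar G(R)=\max_{m,A}\frac{n_m\big(\sqrt{\hat P^m(A)}-\sqrt{R^m(A)}\big)^2}{\lambda(n_m)} .$$
Both functions are continuous and convex, and $\bar G(\hat P)=0$. By (2), $\bar G(R)\le18$ implies $d(R^m,\hat P^m)\le\bar\varepsilon(n_m)$ for all $m$.

**A bound under every law.** Let $\mu$ be any law on the finite set of possible stopped histories. Let $\nu_i$ be the conditional law of rating $i$ given the past, under $\mu$. Let $\bar\nu^m$ be the average of $\nu_i$ over the rounds in which item $m$ was chosen. We claim that
$$\mathbb E_\mu\bar G(\bar\nu)\le9 .\tag{4}$$

For given $m$ and $A$, put $S=n_m\hat P^m(A)$ and $\Lambda=n_m\bar\nu^m(A)$. For $|\eta|\le1/2$, the variable $(1+\eta)^Se^{-\eta\Lambda}$ is a stopped supermartingale under $\mu$. So it has mean at most one.

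Sum these variables over $m$, $A$ and $\eta=\pm2^{-r}$ for $r\ge1$, with weights $1/(4kMr(r+1))$. The sum $Z$ satisfies $\mathbb E_\mu Z\le1$.

Suppose $(\sqrt S-\sqrt\Lambda)^2\ge1$. Then
$$\eta_*=\frac{|S-\Lambda|}{2(S+\Lambda)}\in\Big[\frac1{4n_m},\frac12\Big].$$
Choose $\eta$ with the sign of $S-\Lambda$ and with $|\eta|=2^{-r}\in(\eta_*/2,\eta_*]$. Its weight is at least $e^{-\lambda(n_m)}$. Using $\log(1+\eta)\ge\eta-\eta^2$,
$$S\log(1+\eta)-\eta\Lambda\ge\frac{|\eta|\,|S-\Lambda|}2\ge\frac{(S-\Lambda)^2}{8(S+\Lambda)}\ge\frac{(\sqrt S-\sqrt\Lambda)^2}8 .$$
So in all cases $(\sqrt S-\sqrt\Lambda)^2\le8(\lambda(n_m)+\log^+Z)$. Since $\lambda\ge4$ and $\log^+Z\le Z/e$, claim (4) follows.

**Coverage.** Fix $t\ge0$ and put $\psi=\min(K+tG')$ with $G'=\bar G$. Let $\mathbb P$ be the true law of the stopped history, and let $\mu$ have density proportional to $e^\psi$ with respect to $\mathbb P$. The chain rule and convexity give
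$$\mathrm{KL}(\mu,\mathbb P)=\mathbb E_\mu\sum_{i\le\tau}\mathrm{KL}(\nu_i,P^{I_i})\ge\mathbb E_\mu K(\bar\nu),$$
where $I_i$ is the item chosen in round $i$. Hence, by (4),
$$\log\mathbb Ee^\psi=\mathbb E_\mu\psi-\mathrm{KL}(\mu,\mathbb P)\le t\,\mathbb E_\mu\bar G(\bar\nu)\le9t .$$
Lemma 4 with $\gamma=9$ shows that the truth lies outside $\mathcal C_\delta^{\rm seq}$ at time $\tau$ with probability at most $\delta$. Take $\tau$ to be the first time of non-coverage, truncated at a horizon, and let the horizon grow.

**Containment.** Take $(Q^m)\in\mathcal C^{\rm seq}_\delta$, with associated $(R^m)$. Run the proof of Theorem 2 for each item, using radius $\bar\varepsilon(n_m)$ and the common value $\alpha=(\log4)/L$. Then
$$\sum_mn_m\mathrm{KL}(R'^m,Q^m)\le\log\frac1{2\delta},\qquad d(R^m,R'^m)\le\frac3{\sqrt{n_m}}\le\bar\varepsilon(n_m).$$
Let $S^m$ be the minimizers from that proof. In the fixed-count experiment, let $E$ be the event that $d(\hat P^m,S^m)\le\bar\varepsilon(n_m)$ for all $m$.

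Under $(S^m)$, bound (4) and Markov's inequality give $E$ probability greater than $1/2$. Multiplying the likelihood-ratio bounds over items shows that $E$ has probability greater than $\delta$ under $(Q^m)$. So $\mathcal C'$ contains $(Q^m)$ at some point of $E$, and the triangle inequality finishes the proof. ∎

## E Proof of Theorem 5

**Reduction.** Use the coupling of Lemma 2. Let $a_1\le\dots\le a_n$ be the increments of the greatest convex minorant of the points $(i,U_i)$, $0\le i\le n$. Let $Q$ put mass $a_i$ on $X_{(i)}$ and mass $1-U_n$ on $k$.

If $j<k$ and $\hat P_n[j]=i/n$, then $Q[j]\le U_i\le P[j]$. So $Q\succeq P$. By data processing,
$$n\,\mathrm{KL}(\hat P_n,Q)\le T:=\sum_{i\le n}\log\frac1{na_i}=\sum_l n_l\log\frac{n_l}{nE_l},$$
where $n_l$ and $E_l$ are the lengths and increments of the faces of the minorant.

We use the following result [19, 20]. Suppose the $n$ increments of a walk are exchangeable, and almost surely no two distinct nonempty subsets of them have the same average. Then the unordered pairs $(n_l,E_l)$ have the law of the cycle lengths, and the sums of increments over the cycles, of an independent uniform random permutation.

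The result applies to $D_1,\dots,D_n$. Given the cycles, the sums $E_l$ together with $1-U_n$ are Dirichlet with parameters $(n_1,n_2,\dots,1)$.

For $t<1$ put
$$\Gamma_*(x)=\Gamma(x)e^xx^{-x},\qquad\gamma_m=\frac{\Gamma_*((1-t)m)}{\Gamma_*(m)} .$$
The formula for Dirichlet moments gives
$$\mathbb Ee^{tT}=\frac1{(1-t)\gamma_n}\,\mathbb E\prod_l\gamma_{n_l}.\tag{5}$$
The standard bounds on the digamma function read
$$\frac1{2x}\le-(\log\Gamma_*)'(x)\le\frac1{2x}+\frac1{12x^2}.\tag{6}$$

**Upper bound.** Let $0\le t<1$ and $\theta=t/(1-t)$. By (6), $\gamma_m\ge\sqrt{1+\theta}$. So the first factor in (5) is at most $e^{\theta/2}$.

Substituting in the gamma integral gives
$$\Gamma_*(1/y)=\int_{\mathbb R}e^{-(e^v-1-v)/y}\,dv=\int_0^\infty e^{-s}\,\big|\{v:e^v-1-v\le sy\}\big|\,ds .$$
The length of a sublevel set of a convex function is concave in the level. So $\Gamma_*(1/y)$ is concave in $y$, and $\gamma_m$ is concave in $\theta$. Bounding $\gamma_m$ by its tangent at $\theta=0$ and using (6),
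$$1\le\gamma_m\le1+\theta\Big(\frac12+\frac1{12m}\Big).$$

By the cycle-index formula, $\mathbb E\prod_l\gamma_{n_l}$ is the coefficient of $z^n$ in
$$\frac1{1-z}\exp\Big(\sum_{m\le n}(\gamma_m-1)\frac{z^m}m\Big).$$
The exponential has nonnegative coefficients, so this coefficient is at most the value of the exponential at $z=1$. Therefore
$$\log\mathbb Ee^{tT}\le\theta\Big(\frac12+\frac{1+\log n}2+\frac{\pi^2}{72}\Big)\le\frac{t\kappa}{1-t},\qquad\kappa=\tfrac12\log n+1.2 .$$
Chernoff's bound gives $\Pr(T>r)\le e^{-(\sqrt r-\sqrt\kappa)^2}=\delta$.

**Sharpness.** For $t<0$, (6) gives $\gamma_m\le z:=(1-t)^{-1/2}<1$ and $\gamma_n\to z$. The number of cycles has generating function
$$\prod_{i\le n}\Big(1+\frac{z-1}i\Big)\le n^{z-1}.$$
By (5), $\Pr(T\le\rho'\log n)=O(n^{|t|\rho'+z-1})$. For $\rho'<1/2$ and small $|t|$, this tends to zero.

Now fix $n$, take $P$ uniform, and let $k\to\infty$. The ratings $X_{(i)}=\lceil kU_i\rceil$ are eventually distinct.

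If $Q\succeq P$, its masses $q_{(i)}$ at these ratings have partial sums at most $(1+\eta)U_i$, where $\eta=1/(kU_1)$. The sequence $1/a_i$ is nonincreasing, so summation by parts gives
$$\sum_i\frac{q_{(i)}}{a_i}\le(1+\eta)\sum_{i\le n}\frac{D_i}{a_i}=(1+\eta)n .$$
By Jensen's inequality, $n\,\mathrm{KL}(\hat P_n,Q)\ge T-n\log(1+\eta)$, and $\eta\to0$.

Take the monotone functional $\mathcal F(Q)=\mathbf 1\{Q\succeq P\}$ and any $\rho'\in(\rho,1/2)$. The infimum over $k$ of the coverage at radius $\rho\log n$ is then at most $\Pr(T\le\rho'\log n)$, which tends to zero. ∎
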